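\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bPhi}{\overline\Phi}
\allowdisplaybreaks

\begin{document}
\title{Finite-Sample Inference for Extremal Quantiles\\ under Two-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct confidence sets for the $\tau$-quantile of a two-way clustered $N\times T$ array. Their coverage is guaranteed at every sample size, every quantile level and every data-generating process of this form. They are built from the rook polynomial of the tail observations. One consequence is that the two-way cluster-robust $t$-test for an excess of tail observations, with an uncentered variance and explicit corrections, is valid in finite samples at the normal critical value. This test has the local power of the usual Wald test if no cluster dominates and the tail count has a coefficient of variation of larger order than the correction, roughly $\min(N,T)^{-1/2}$. That includes all degenerate designs with $NT\tau\to\infty$ and $\max(N,T)\tau\to0$. When $\tau=O(\min(N,T)^{-1/2})$, the test in the opposite direction has the optimal detection rate at every data-generating process. Finite-sample validity extends to quantile regression and to general dependency graphs.
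\end{abstract}

\section{Introduction}
Value-at-risk and growth-at-risk are quantiles far in the tail of a distribution, and they are often estimated from panels. With independent data, inference on such a quantile needs no approximation. The number of observations below the true quantile is binomial, and inverting this law gives a confidence interval at any quantile level (Thompson, 1936). Chernozhukov, Hansen and Jansson (2009) use the same pivot in quantile regression.

Two-way clustering destroys the pivot. A single firm or a single date can supply most of the tail observations, and the law of their number depends on how often this happens. The standard remedy is the Wald test with the variance estimator of Cameron, Gelbach and Miller (2011), which can fail in degenerate cases (Menzel, 2021). Chiang, Kato and Sasaki (2024) make the case that tail quantiles escape this failure. They derive a Gaussian limit at intermediate orders under regular variation, bounds on conditional densities, Lyapunov conditions, and a condition that makes the interaction of row and column effects negligible. These conditions concern the part of the distribution about which the data say least.

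This paper gives a test that needs none of them. Let $S$ be the number of observations below the true $\tau$-quantile of an $N\times T$ array. Let $V$ be the uncentered two-way cluster-robust estimate of its variance. Let $D$ be the largest number of these observations found in the row and column of any one of them. We prove that, for every two-way clustered process and all $N$, $T$, $\tau$, $z\ge0$ and $\eta>0$,
\begin{equation}\label{eq:head}
P\left(S\ge e^{\eta}NT\tau+D+z\sqrt V\right)\le\frac{1-\Phi(z)}{1-e^{-\eta^2/(2\kappa)}},
\qquad \kappa=\frac1N+\frac1T .
\end{equation}
The tuning constant $\eta$ can be a multiple of $\sqrt\kappa$. The inequality follows from a sharper $p$-value, which is a Poisson tail probability when there are at least two tail observations and no two share a row or column. A companion $p$-value handles the other direction (Theorem \ref{thm:main}).

We then ask what the guarantee costs. The test behind \eqref{eq:head} has the local power of the Wald test if no cluster dominates and $\eta NT\tau$ is small relative to the standard deviation of $S$ (Theorem \ref{thm:power}). This covers every degenerate design with $NT\tau\to\infty$ and $\max(N,T)\tau\to0$, whatever its interaction term. For $\tau=O(\min(N,T)^{-1/2})$, no valid test improves on the detection rate of the companion test, at any data-generating process (Theorem \ref{thm:lower}). The method is meant for tails. It loses power at central quantiles, and in weakly dependent arrays with many tail observations per row or column.

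Recent work on robust inference under two-way clustering is mostly asymptotic. See Davezies, D'Haultf{\oe}uille and Guyonvarch (2025), Hounyo and Lin (2026), and Hounyo, Lin, Song and Wang (2026). Guo, Toulis and Wang (2026) obtain finite-sample permutation tests for regression coefficients from invariance of the errors. The concentration bounds of Hoeffding (1963) and Janson (2004) apply to our problem, but they are the bounds for an independent sample of size $\min(N,T)$. Such a sample contains almost no tail observations when $\min(N,T)\tau$ is small.

The closest results concern independent data. Vlassis and Thomas (2026) prove the validity of Gaffke's test for a nonnegative mean, and Ming et al.\ (2026) show that it is asymptotically efficient. Zhu and Duchi (2026) certify such tests by pointwise leave-one-out inequalities. Our first $p$-value has the form of their generalized binomial $p$-value, and our certificate, like theirs, is a minimum of two integrals. Their product over observations has no direct analogue under clustering. We use the rook polynomial in its place and leave out a row and a column at once, as in the method of Stein (1972) and Chen (1975). The properties of this polynomial that make the argument work come from statistical mechanics (Heilmann and Lieb, 1972; Shearer, 1985; Scott and Sokal, 2005).

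Section 2 treats unconditional quantiles. Section 3 covers quantile regression and other dependence structures, and Section 4 summarizes. The proofs are in the appendices.

\section{Extremal Quantiles}
\subsection{The Setup and the Test Statistics}
We observe
\begin{equation}\label{eq:model}
Y_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad 1\le i\le N,\quad 1\le t\le T,
\end{equation}
where $f$ is measurable and $(\alpha_i)$, $(\gamma_t)$, $(\varepsilon_{it})$ are mutually independent i.i.d.\ families. We call any array of this form \emph{two-way clustered}. A number $y$ is a $\tau$-quantile if $P(Y_{11}<y)\le\tau\le P(Y_{11}\le y)$. Write $\bPhi=1-\Phi$, $z_a=\bPhi^{-1}(a)$, and
\[
n=\min(N,T),\quad M=\max(N,T),\quad \kappa=\frac1N+\frac1T,\quad \mu=NT\tau,\quad B=(\sqrt N+\sqrt T)^2\le4M .
\]

The tests use an array $x$ of nonnegative numbers, such as the indicators $\one\{Y_{it}<y\}$. For cells $v$ and $w$, write $v\sim w$ if they share a row or a column, so that $v\sim v$. Let $x^v$ be $x$ with all entries $w\sim v$ set to zero, and put $d_v=\sum_{w\sim v}x_w$. Define
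\[
S=\sum_vx_v,\qquad V=\sum_vx_vd_v,\qquad D=\max_{v:\,x_v>0}d_v\quad(D=0\text{ if }x=0).
\]
In terms of the row totals $r_i$ and the column totals $c_t$, we have $V=\sum_ir_i^2+\sum_tc_t^2-\sum_vx_v^2$. The usual two-way cluster-robust variance estimator for $S$ is $V-(\kappa-(NT)^{-1})S^2$.

The \emph{rook polynomial} of $x$ is
\begin{equation}\label{eq:rook}
R_x(u)=\sum_{A}u^{|A|}\prod_{v\in A}x_v ,
\end{equation}
where $A$ runs over all sets of cells, including the empty set, in which no two distinct cells satisfy $v\sim w$. Heilmann and Lieb (1972) proved that this polynomial has only real roots. Hence $R_x(u)=\prod_j(1+\lambda_ju)$ with $\lambda_j>0$. Comparing the coefficients of $u$ and $u^2$ gives
\begin{equation}\label{eq:roots}
\sum_j\lambda_j=S,\qquad\sum_j\lambda_j^2=V .
\end{equation}
The $\lambda_j$ thus play the part of the totals of independent clusters. The two-way variance formula is the one-way formula applied to them.

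Let $-1/\Lambda(x)$ be the largest negative root of $R_x$, with $\Lambda(0)=0$. For $m>0$, define
\[
I(x)=\int_0^\infty R_x(u)e^{-mu}du,\quad
J(x)=\int_{-1/\Lambda(x)}^0R_x(u)e^{-mu}du,\quad
K(x)=\int_{-1/B}^0R_x(u)e^{-mu}du .
\]
Put $q(x)=J(x)/\{I(x)+J(x)\}$, with $J(0)=\infty$ and $q(0)=1$. The two statistics are
\[
p^+(x;m)=\max_{v:\,x_v>0}q(x^v),\qquad p^-(x;m)=\frac{I(x)}{I(x)+K(x)},
\]
with $p^+(0;m)=1$. A small $p^+$ indicates that $S$ is too large to have mean $m$, and a small $p^-$ that it is too small. We use $p^-$ only for arrays with entries in $[0,1]$. For these, $\Lambda(x)\le B$ by Lemma \ref{lem:B}.

\subsection{Finite-Sample Theory for the Extremal Quantiles}
\begin{theorem}\label{thm:main}
Let $H$ be any nonnegative two-way clustered $N\times T$ array. Let $\tau>0$, $\mu=NT\tau$, $a\in(0,1)$, $\eta>0$ and $\zeta=e^{-\eta^2/(2\kappa)}$.
\begin{enumerate}
\item[(i)] If $E[H_{11}]\le\tau$, then $P\{p^+(H;e^\eta\mu)\le a\}\le a/(1-\zeta)$.
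\item[(ii)] If $H_{11}\le1$, $E[H_{11}]\ge\tau$ and $\eta<1$, then $P\{p^-(H;(1-\eta)\mu)\le a\}\le a/(1-\zeta)$.
\end{enumerate}
\end{theorem}

To apply the theorem, choose a small $\zeta$ and set $\eta=\sqrt{2\kappa\log(1/\zeta)}$. Define the tests
\begin{align*}
\varphi^+(y)&=\one\left\{p^+\big((\one\{Y_{it}<y\})_{it};\,e^\eta\mu\big)\le(1-\zeta)a\right\},\\
\varphi^-(y)&=\one\left\{p^-\big((\one\{Y_{it}\le y\})_{it};\,(1-\eta)\mu\big)\le(1-\zeta)a\right\},
\end{align*}
with $\varphi^-=0$ if $\eta\ge1$. Each has level $a$ for the hypothesis that $y$ is a $\tau$-quantile. Therefore
\[
\mathcal C=\{y:\varphi^+(y)=\varphi^-(y)=0\}
\]
contains any given $\tau$-quantile with probability at least $1-2a$, under \eqref{eq:model} alone. This holds at extreme orders, where $NT\tau$ is bounded, as well as at intermediate ones. If the maximum in $p^+$ is taken over all cells, both tests are monotone in $y$, and the resulting larger set is an interval.

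The proof is in Appendix \ref{app:main}. Its main step is a pointwise inequality. With $g=\min\{aI,(1-a)J\}$, every nonnegative array satisfies
\[
\one\{p^+(x;m)\le a\}\le a+\sum_vx_v\,g(x^v)-m\,g(x).
\]
Since $H_v$ is independent of $H^v$, the sum has expectation at most $\mu E[g(H^v)]$. This would cancel against the last term if $H^v$ had the law of $H$. It has one row and one column fewer, and $\eta$ is the price of that difference.

The rook polynomial factors over groups of cells that share no row or column, so it is easy to compute when these groups are small. Otherwise one can use the following sufficient conditions for rejection. Let $\Gamma_a(s)$ be the upper $a$-quantile of the gamma law with shape $s$ and unit scale.

\begin{proposition}\label{prop:closed}
Let $x$ be a nonnegative array and $m>0$.
\begin{enumerate}
\item[(i)] If $z\ge0$ and $S\ge m+D+z\sqrt V$, then $p^+(x;m)\le\bPhi(z)$.
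\item[(ii)] If $x$ has entries in $[0,1]$ and $m\ge S+B\{\Gamma_a(1+V/B^2)-V/B^2\}$, then $p^-(x;m)\le a$.
\end{enumerate}
\end{proposition}

Part (i) and Theorem \ref{thm:main}(i) give \eqref{eq:head}. They give it for every nonnegative two-way clustered array with mean at most $\tau$, with no further moment condition. The bound in part (ii) resembles the gamma interval of Fay and Feuer (1997). Its margin is $B\log(1/a)$ when $V=0$, and it is asymptotic to $z_a\sqrt V$ as $V/B^2\to\infty$.

\subsection{Asymptotic Theory for the Power}
Now let $n\to\infty$. The process \eqref{eq:model}, the level $\tau$, the hypothesized value $y$ and the constant $\zeta$ may all change with $(N,T)$, while $a\in(0,1/2)$ is fixed. Suppose that $P(Y_{11}=y)=0$. Let $S$, $V$, $D$, $r_i$ and $c_t$ refer to $H_{it}=\one\{Y_{it}\le y\}$, and put
\[
\theta=P(Y_{11}\le y),\qquad\Delta=NT(\theta-\tau),\qquad\sigma^2=\Var(S).
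\]
The influence of large clusters is measured by the Lindeberg ratio
\[
\mathcal L=\frac1{\sigma^2}E\left[\sum_ir_i^2\min\left(1,\frac{r_i}\sigma\right)+\sum_tc_t^2\min\left(1,\frac{c_t}\sigma\right)\right].
\]

\begin{theorem}\label{thm:power}
Suppose that $\eta\to0$, $\zeta\le1/2$ and $\zeta\to\zeta_0$. Put $z=z_{(1-\zeta_0)a}$.
\begin{enumerate}
\item[(i)] If $\Delta/(\sigma+\eta\mu)\to\infty$, then $E\varphi^+(y)\to1$. If $-\Delta/(\sigma+\eta\mu+M)\to\infty$, then $E\varphi^-(y)\to1$.
\item[(ii)] If $\eta\mu=o(\sigma)$, $\Delta/\sigma\to\ell\in\mathbb R$ and $\mathcal L\to0$, then $\liminf E\varphi^+(y)\ge\bPhi(z-\ell)$.
\item[(iii)] If $\eta\mu=o(\sigma)$, $\Delta/\sigma\to\ell\in\mathbb R$ and $M=o(\sigma)$, then $\mathcal L\to0$ and $\liminf E\varphi^-(y)\ge\bPhi(z+\ell)$.
\end{enumerate}
The same conclusions hold for the closed-form tests of Proposition \ref{prop:closed}. The bounds in (ii) and (iii) are the limiting powers of the one-sided two-way cluster-robust Wald tests with critical value $z$.
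\end{theorem}

For fixed $\zeta$, the condition $\eta\mu=o(\sigma)$ says that $\sigma/\mu$ is of larger order than $n^{-1/2}$. To interpret it, take $\theta=\tau$. Let $\chi_1\tau^2$ and $\chi_2\tau^2$ be the probabilities that two cells in the same row, and in the same column, both fall below $y$. Then $\chi_1,\chi_2\ge1$ and
\[
\frac{\sigma^2}{\mu^2}=\frac{1-\tau}{\mu}+\left(1-\frac1T\right)\frac{\chi_1-1}N+\left(1-\frac1N\right)\frac{\chi_2-1}T .
\]
So the condition holds for every process if $M\tau\to0$. It also holds if $N\asymp T$ and $\max(\chi_1,\chi_2)\to\infty$, as happens with additive Gaussian effects when $\tau\to0$. It fails if $\chi_1$ and $\chi_2$ are bounded and $M\tau$ stays away from zero.

Call a design \emph{degenerate} if $E[H_{11}\mid\alpha_1]=E[H_{11}\mid\gamma_1]=\theta$. Then $r_i$ and $c_t$ are binomial and $\sigma^2=NT\theta(1-\theta)$. Suppose that $NT\tau\to\infty$, $M\tau\to0$ and $\Delta/\sigma\to\ell$, and take $\zeta=M\tau$. Then $\mathcal L=O(1/\sigma)$ and $\eta\mu=o(\sigma)$, so part (ii) applies with $z=z_a$. The test thus has the local power of the binomial test for $NT$ independent observations. An example is $Y_{it}=(\alpha_i+\gamma_t)\bmod1$ with uniform effects. There all the variation comes from the interaction term, which Chiang, Kato and Sasaki (2024) require to be negligible.

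The next result shows that the term $M$ in Theorem \ref{thm:power} cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $\varphi$ be any test, possibly randomized, such that $E\varphi\le a$ under every two-way clustered process that has $y$ as a $\tau$-quantile. Consider its power under a process \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $\theta<\tau<1$, then $E\varphi\le a\{(1-\theta)/(1-\tau)\}^n$.
\item[(ii)] If $M=o(\sigma)$ and $\Delta/\sigma\to\ell\in\mathbb R$, then $\limsup E\varphi\le\bPhi(z_a-|\ell|)$.
\end{enumerate}
\end{theorem}

Two optimality statements follow. First, let $\tau=O(n^{-1/2})$ and fix $\zeta$, so that $\eta\mu=O(M)$. Consider any sequence of processes with $\theta<\tau$. If $|\Delta|/(\sigma+M)\to\infty$, the power of $\varphi^-$ tends to one. If $|\Delta|/(\sigma+M)\to0$, every valid test has limiting power at most $a$. To see this, apply (i) along subsequences with $\sigma=O(M)$, and (ii) along those with $M=o(\sigma)$.

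Second, let $\tau=o(n^{-1/2})$, and let $\zeta\to0$ slowly enough that $\eta\to0$ and $\eta\mu=o(M)$. This choice depends only on $N$, $T$ and $\tau$. Whenever $M=o(\sigma)$, the test $\varphi^+$ attains the bound in (ii) for $\ell>0$, and $\varphi^-$ attains it for $\ell<0$.

\subsection{Numerical Examples}
The following figures are evaluations of the formulas, not simulations. Suppose that $x$ consists of $k\ge2$ groups of $d$ ones, that each group lies in a single row, and that different groups share no row or column. Then $R_x(u)=(1+du)^k$ and
\[
p^+(x;m)=P\{\mathrm{Poisson}(m/d)\ge k\}.
\]
This is the exact Poisson test applied to the number of groups.

Take $N=T=1000$, $\tau=10^{-5}$, $a=0.05$ and $\zeta=0.1$. Then $\mu=10$, $\eta=0.096$ and $m=e^\eta\mu=11.0$, and $\varphi^+$ rejects when $p^+\le0.045$. Eighteen tail observations in distinct rows and columns give $p^+=0.032$. The binomial test, which assumes independence, needs sixteen to reject. Eighteen observations in six groups of three give $p^+=0.17$, and eighteen in a single row give $p^+=1$.

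The correction is larger in smaller arrays. With the same $\zeta$, we have $\eta=0.21$ for $N=T=200$, and $\eta>0.64$ for a panel of eleven countries.

\section{Extension to Quantile Regressions and Other Dependence}
\subsection{Finite-Sample Theory for the Quantile Regressions}
Suppose that $(Y_{it},X_{it})$ is two-way clustered and that $X_{11}'\beta(\tau)$ is a conditional $\tau$-quantile of $Y_{11}$ given $X_{11}$. Fix measurable functions $w_1,\dots,w_k$ of the regressors with values in $[0,1]$. For instance, take the constant $1$ and the regressors mapped into the unit interval. Let $\bar w_j$ be the sample mean of $w_j(X_{it})$. Let $H_j^<(b)$ be the array $w_j(X_{it})\one\{Y_{it}<X_{it}'b\}$, and define $H_j^{\le}(b)$ with a weak inequality.

\begin{corollary}\label{cor:qr}
Let $a,a',\eta\in(0,1)$, $\zeta=e^{-\eta^2/(2\kappa)}$ and $s=\sqrt{\log(1/a')/(2n)}$. Consider the set of $b$ such that, for every $j$,
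\[
p^+\big(H_j^<(b);e^\eta\mu(\bar w_j+s)\big)>(1-\zeta)a
\quad\text{and}\quad
p^-\big(H_j^\le(b);(1-\eta)\mu(\bar w_j-s)\big)>(1-\zeta)a ,
\]
where the second requirement is dropped if $\bar w_j\le s$. This set contains $\beta(\tau)$ with probability at least $1-2k(a+a')$.
\end{corollary}

No condition on densities, tail indices or moments of the regressors is needed. The corollary concerns coverage only, and we do not claim that the region is efficient.

\subsection{General Dependency Graphs}
Let $\sim$ now be any symmetric and reflexive relation on a finite index set. The definitions of $x^v$, $S$, $V$, $D$, $R_x$, $\Lambda$ and $p^\pm$ carry over, and \eqref{eq:rook} becomes the independence polynomial of the relation. Its roots need not be real, but $\Lambda$ is well defined by Lemma \ref{lem:mono}. In $p^-$, take $B$ to be any constant with $B\ge\Lambda(\one)$, where $\one$ is the array of ones. By the bound of Shearer (1985), $B=e\max_v\#\{w:w\sim v\}$ is such a constant.

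\begin{theorem}\label{thm:graph}
Suppose that each $H_v\ge0$ is independent of $(H_w)_{w\not\sim v}$. Let $\mu=\sum_vE[H_v]\in(0,\infty)$, and let $\kappa$ satisfy $\sum_{w\sim v}E[H_w]\le\kappa\mu$ for every $v$.
\begin{enumerate}
\item[(i)] For $z\ge0$ and $\sqrt\kappa<\eta<1$,
\[
P\left\{(1-\eta)S\ge(1+\eta)\mu+D+z\sqrt V\right\}\le\frac{\bPhi(z)}{1-\kappa/\eta^2}.
\]
\item[(ii)] If $H_v\le1$ for all $v$, then for $a,\eta\in(0,1)$,
\[
P\{p^-(H;(1-\eta)\mu)\le a\}\le\frac a{1-e^{-\eta^2/(2\kappa)}}.
\]
\end{enumerate}
\end{theorem}

Exchangeability is not required, so the theorem covers unbalanced panels and dyadic data. When the means are equal, it covers multiway arrays of dimensions $N_1,N_2,\dots$ with $\kappa=\sum_j1/N_j$. It also covers time effects that are independent beyond lag $h$, which is a natural model for overlapping forecast horizons. In that case let $(i,t)\sim(j,s)$ if $i=j$ or $|t-s|\le h$, and take $\kappa=1/N+(2h+1)/T$.

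\section{Summary}
Tail quantiles of a two-way clustered array admit distribution-free inference at every sample size. The rook polynomial turns the overlapping rows and columns into a single list of cluster totals, and it yields one-sided tests that extend the exact Poisson test. Under the conditions of Theorem \ref{thm:power}, which include sparse degenerate designs for the test $\varphi^+$, they match the local power of the Wald test. We do not obtain that power in weakly dependent arrays with many tail observations per cluster. Doing so would require a version of \eqref{eq:head} with the centered variance estimator.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use three elementary facts throughout. First, for any relation $\sim$, differentiating \eqref{eq:rook} gives
\begin{equation}\label{eq:diff}
R_x'(u)=\sum_vx_vR_{x^v}(u),\qquad\frac{\partial R_x(u)}{\partial x_v}=uR_{x^v}(u).
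\end{equation}
Second, the factors of each product in $R_H$ are independent. Hence $E[R_H(u)]=R_{E[H]}(u)$, and $E[I(H)]<\infty$. Third, with $L=\lceil\eta/\kappa\rceil$,
\begin{equation}\label{eq:L}
\sum_{j=0}^{L-1}(\eta-j\kappa)\ge\int_0^{\eta/\kappa}(\eta-s\kappa)\,ds=\frac{\eta^2}{2\kappa}.
\end{equation}

\begin{proof}
(i) Put $m=e^\eta\mu$. Draw further independent latent variables, so that $H$ is the corner of an infinite array. For $k\ge-n$, let $H^{[k]}$ be the corner of size $(N+k)\times(T+k)$; an empty corner counts as a zero array. With $g^+$ from Lemma \ref{lem:cert}, put
\[
\pi_k=P\{p^+(H^{[k]};m)\le a\},\qquad G_k=E[g^+(H^{[k]})]<\infty .
\]
The value $g^+(x)$ depends on $x$ only through $R_x$. After the row and column of a cell are deleted from $H^{[k]}$, what remains is independent of that cell and has the law of $H^{[k-1]}$. Taking expectations in Lemma \ref{lem:cert}(i) therefore gives
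\[
\pi_k\le a+(N+k)(T+k)\tau\,G_{k-1}-mG_k ,
\]
where the middle term is absent for $k=-n$.

Let $w_k=(m/\tau)^k/\{(N+k)!\,(T+k)!\}$. Then $w_k(N+k)(T+k)\tau=mw_{k-1}$ for $k>-n$, so the weighted sum telescopes:
\[
\sum_{k=-n}^{k'}w_k(\pi_k-a)\le-mw_{k'}G_{k'}\le0 .
\]
Letting $k'\to\infty$ yields
\begin{equation}\label{eq:avg}
\sum_{k\ge-n}w_k\pi_k\le a\sum_{k\ge-n}w_k<\infty .
\end{equation}

Next we show that $\pi_k\ge\pi_0$ for $k\ge0$. Suppose that $p^+(H;m)\le a$, so that $H\ne0$, and view $H$ as padded with zeros. Let $v$ be a positive cell of $H^{[k]}$. We claim that $(H^{[k]})^v\ge H^w$ for some positive cell $w$ of $H$. If $v$ lies in the original block, take $w=v$. Otherwise, deleting the row and column of $v$ removes at most one line (a row or a column) of that block. Take $w$ to be a positive cell of $H$ in that line, or any positive cell of $H$ if there is none. By Lemma \ref{lem:mono}, $q((H^{[k]})^v)\le q(H^w)\le a$. Hence $p^+(H^{[k]};m)\le a$.

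It remains to bound the weight of the negative indices. The quantity
\[
\log(w_j/w_{j-1})=\eta-\log(1+j/N)-\log(1+j/T)
\]
decreases in $j$ and is at least $\eta-j\kappa$. For $-n\le k<0$, it follows from \eqref{eq:L} that
\[
w_{k+L}/w_k\ge w_{L-1}/w_{-1}\ge1/\zeta .
\]
Thus $\sum_{k<0}w_k\le\zeta\sum_{k\ge-n}w_k$, and \eqref{eq:avg} gives $(1-\zeta)\pi_0\le a$.

(ii) Let $\mu'=NT\,E[H_{11}]\ge\mu$. Since $p^-$ is nonincreasing in $m$, we have $p^-(H;(1-\eta)\mu)\ge p^-(H;(1-\eta)\mu')$. Now apply Theorem \ref{thm:graph}(ii), proved in Appendix \ref{app:graph}, with $\mu'$ in place of $\mu$. Its conditions hold because $N+T-1\le\kappa NT$, and because $\Lambda(\one)\le B$ by Lemma \ref{lem:B}.
\end{proof}

\subsection{Auxiliary Lemma: Monotonicity of the Polynomial}
The next two lemmas hold for any relation $\sim$. Part (i) of the first is known (Scott and Sokal, 2005), and we include its short proof.

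\begin{lemma}\label{lem:mono}
Let $0\le x'\le x$ with $x\ne0$.
\begin{enumerate}
\item[(i)] $R_x$ has a negative root, and $\Lambda(x')\le\Lambda(x)$. Moreover, $R_{x'}\le R_x$ on $[0,\infty)$, and $R_{x'}\ge R_x\ge0$ on $[-1/\Lambda(x),0]$.
\item[(ii)] $R_x(u)\ge e^{Su-Vu^2/2}$ for $u\ge0$, and $R_x(u)\le e^{Su-Vu^2/2}$ for $-1/\Lambda(x)\le u\le0$.
\end{enumerate}
In particular, $I$ is nondecreasing in $x$, while $J$ and $q$ are nonincreasing. On $\{x:\Lambda(x)\le B\}$, $K$ is nonincreasing and $p^-$ is nondecreasing.
\end{lemma}

\begin{proof}
(i) The claim for $u\ge0$ is clear. Consider the set of $u\le0$ at which $R_{x'}(u)=0$ for some $x'$ in the box $[0,x]$. It is nonempty, as we see by taking $x'$ with one positive entry. It is closed by compactness, and it excludes $0$. Let $u^*<0$ be its maximum.

On $[u^*,0]$, every $R_{x'}$ with $x'\in[0,x]$ is nonnegative. By \eqref{eq:diff}, $R_{x'}(u)$ is then nonincreasing in each coordinate of $x'$ on the box. Hence $0\le R_x\le R_{x'}$ on $[u^*,0]$. This forces $R_x(u^*)=0$, so $u^*=-1/\Lambda(x)$ and $\Lambda(x')\le\Lambda(x)$.

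(ii) Fix $v$, and let $x_s=x^v+s(x-x^v)$. By \eqref{eq:diff} and part (i), for $u\ge u^*$ of either sign,
\[
R_x(u)-R_{x^v}(u)=\sum_{w\sim v}x_w\int_0^1uR_{(x_s)^w}(u)\,ds\le u\,d_vR_x(u).
\]
Multiplying by $x_v$ and summing gives $R_x'(u)\ge(S-Vu)R_x(u)$. So $\log R_x(u)-Su+Vu^2/2$ is nondecreasing on $(u^*,\infty)$. It vanishes at $0$, which proves the claim.
\end{proof}

\subsection{Auxiliary Lemma: Two Pointwise Inequalities}
Fix $m>0$ and $a\in(0,1)$, and define $\mathcal Ag(x)=\sum_vx_vg(x^v)-mg(x)$.

\begin{lemma}\label{lem:cert}
Let $g^+=\min\{aI,(1-a)J\}$ and $g^-=\min\{aK,(1-a)I\}$.
\begin{enumerate}
\item[(i)] For every $x\ge0$, $\one\{p^+(x;m)\le a\}\le a+\mathcal Ag^+(x)$.
\item[(ii)] For every $x\ge0$ with $\Lambda(x)\le B$, $\one\{p^-(x;m)\le a\}\le a-\mathcal Ag^-(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts and \eqref{eq:diff} give
\begin{equation}\label{eq:I}
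\sum_vx_vI(x^v)=mI(x)-1 .
\end{equation}

(i) Put $\vartheta_v=I(x^v)/I(x)\le1$. Since $J(x^v)\ge J(x)$, both terms in the minimum defining $g^+(x^v)$ are at least $\vartheta_vg^+(x)$. By \eqref{eq:I},
\[
\sum_vx_vg^+(x^v)\ge g^+(x)\{m-1/I(x)\}\ge mg^+(x)-a .
\]
Thus $a+\mathcal Ag^+\ge0$ everywhere.

Now suppose that $p^+(x;m)\le a$. Then $x\ne0$, and $g^+(x^v)=(1-a)J(x^v)$ whenever $x_v>0$. Since $\Lambda(x^v)\le\Lambda(x)$ and $R_x(-1/\Lambda(x))=0$,
\[
\sum_vx_vJ(x^v)\ge\int_{-1/\Lambda(x)}^0R_x'(u)e^{-mu}du=1+mJ(x).
\]
Hence $\sum_vx_vg^+(x^v)\ge1-a+mg^+(x)$, so $a+\mathcal Ag^+(x)\ge1$.

(ii) If $p^-(x;m)\le a$, then $g^-(x)=(1-a)I(x)$. The bound $g^-(x^v)\le(1-a)I(x^v)$ and \eqref{eq:I} give $\mathcal Ag^-(x)\le-(1-a)$. Otherwise $g^-(x)=aK(x)$. In that case
\[
\sum_vx_vK(x^v)=1-R_x(-1/B)e^{m/B}+mK(x)\le1+mK(x),
\]
and $g^-(x^v)\le aK(x^v)$ gives $\mathcal Ag^-(x)\le a$.
\end{proof}

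\subsection{Auxiliary Lemma: Location of the Roots}
\begin{lemma}\label{lem:B}
If $x$ is an $N\times T$ array with entries in $[0,1]$, then $\Lambda(x)\le B=(\sqrt N+\sqrt T)^2$.
\end{lemma}

\begin{proof}
Fix $u\in[-1/B,0]$ and put $\rho=\sqrt{N/B}$, so that $1-\rho=\sqrt{T/B}$. For a subarray $x'$, write $x'-i$ and $x'-t$ for the deletion of a row and of a column. We show by induction on the number of lines of $x'$ that, at the point $u$,
\[
R_{x'}>0,\qquad R_{x'}\ge\rho R_{x'-i},\qquad R_{x'}\ge(1-\rho)R_{x'-t}.
\]
A subarray without cells has polynomial $1$. In general, expand along row $i$ and apply the induction hypothesis to $x'-i$:
\[
R_{x'}=R_{x'-i}+u\sum_tx_{it}R_{x'-i-t}\ge\left(1-\frac T{B(1-\rho)}\right)R_{x'-i}=\rho R_{x'-i}>0 .
\]
Columns are handled in the same way. Hence $R_x$ has no root in $[-1/B,0]$.
\end{proof}

\section{Proof of Proposition \ref{prop:closed}}
\begin{proof}
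(i) This argument holds for any relation $\sim$. For $x\ne0$, Lemma \ref{lem:mono}(ii) bounds $J$ from above and $I$ from below, so
\[
q(x)\le\frac{\int_{-\infty}^0e^{(S-m)u-Vu^2/2}du}{\int_{-\infty}^\infty e^{(S-m)u-Vu^2/2}du}=\bPhi\left(\frac{S-m}{\sqrt V}\right).
\]
If $x_v>0$, then $S(x^v)\ge S-D\ge m+z\sqrt V\ge m+z\sqrt{V(x^v)}$. In particular $x^v\ne0$, and the last display applied to $x^v$ gives $q(x^v)\le\bPhi(z)$.

(ii) By Lemma \ref{lem:B}, all $\lambda_j\le B$. So for $u>-1/B$ of either sign, \eqref{eq:roots} gives
\[
\frac{R_x'(u)}{R_x(u)}=\sum_j\left(\lambda_j-\frac{\lambda_j^2u}{1+\lambda_ju}\right)\le S-\frac{Vu}{1+Bu}.
\]
Put $s=V/B^2$ and $b=s+(m-S)/B$. By assumption, $b\ge\Gamma_a(1+s)>0$. Integrating the last display shows that $R_x(u)e^{-mu}\le(1+Bu)^se^{-bBu}$ for $u\ge0$, and that the reverse inequality holds on $(-1/B,0]$. Substituting $r=b(1+Bu)$, we obtain
\[
p^-(x;m)\le\int_b^\infty r^se^{-r}dr\Big/\int_0^\infty r^se^{-r}dr\le a .\qedhere
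\]
\end{proof}

\section{Proof of Theorem \ref{thm:power}}
\begin{proof}
By Proposition \ref{prop:closed}, it suffices to treat the closed-form tests. Since $\zeta\le1/2$, we have $\kappa\le\eta^2$. Also $E[S]=\mu+\Delta$, and cells in different rows and columns are independent. Therefore
\begin{equation}\label{eq:EV}
\sigma^2\le E[V]=\sigma^2+NT(N+T-1)\theta^2\le\sigma^2+\eta^2(\mu+\Delta)^2 .
\end{equation}

(i) In either case, \eqref{eq:EV} gives $\sqrt V=o_p(|\Delta|)$. Chebyshev's inequality gives $S-m=\Delta\{1+o_p(1)\}$ for both $m=e^\eta\mu$ and $m=(1-\eta)\mu$. Every row and column total is at most $\sqrt V$, so $D\le2\sqrt V$. This proves the claim for $\varphi^+$. For $\varphi^-$, Chebyshev's inequality for the gamma law gives $\Gamma_{(1-\zeta)a}(1+s)-s\le C(1+\sqrt s)$, with $C$ depending only on $a$. The margin in Proposition \ref{prop:closed}(ii) is thus at most $C(B+\sqrt V)=o_p(|\Delta|)$.

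(ii) Here $\kappa(E[S])^2=o(\sigma^2)$, so Lemma \ref{lem:clt} applies. It gives
\[
\frac{S-e^\eta\mu-D}{\sqrt V}\xrightarrow{d}N(\ell,1),
\]
and the claim follows.

(iii) We have $\sum_ir_i^2+\sum_tc_t^2=V+S\le2V$ and $r_i,c_t\le M$. Hence $\mathcal L\le2ME[V]/\sigma^3\to0$, and Lemma \ref{lem:clt} applies. Since $V/B^2\to\infty$ in probability, the central limit theorem for the gamma law shows that the margin in Proposition \ref{prop:closed}(ii) equals $z\sigma\{1+o_p(1)\}$. As $\{S-(1-\eta)\mu\}/\sigma\xrightarrow{d}N(\ell,1)$, the claim follows.

Finally, in (ii) and (iii) the centered variance estimator differs from $V$ by at most $\kappa S^2=o_p(\sigma^2)$. So the Wald statistic also converges in law to $N(\ell,1)$.
\end{proof}

\subsection{Auxiliary Lemma: Asymptotic Behavior of $S$, $V$ and $D$}
\begin{lemma}\label{lem:clt}
If $\kappa(E[S])^2=o(\sigma^2)$ and $\mathcal L\to0$, then $D/\sigma\xrightarrow{p}0$, $V/\sigma^2\to1$ in $L^1$, and $W=(S-E[S])/\sigma\xrightarrow{d}N(0,1)$.
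\end{lemma}

\begin{proof}
The equality in \eqref{eq:EV} gives $E[V]/\sigma^2\to1$. The totals are integers, so $\mathcal L\ge\min(1,1/\sigma)$, and hence $\sigma\to\infty$. Fix $\epsilon\in(0,1)$. The probability that some row or column total exceeds $\epsilon\sigma$ is at most $\mathcal L/\epsilon^3$. Thus $D/\sigma\xrightarrow{p}0$.

Let $\psi(r)=r\min(r,\epsilon\sigma)$. Then $0\le E\sum_i\{r_i^2-\psi(r_i)\}\le\mathcal L\sigma^2/\epsilon$. Deleting row $i$ changes $\sum_j\psi(r_j)$ by at most $\epsilon\sigma r_i$. Deleting column $t$ changes it by at most $2\epsilon\sigma c_t$. Apply the Efron--Stein inequality to the independent blocks $(\alpha_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$, $i\le N$, and $\gamma_t$, $t\le T$. It gives
\[
\Var\Big(\sum_i\psi(r_i)\Big)\le4\epsilon^2\sigma^2E\Big[\sum_ir_i^2+\sum_tc_t^2\Big]\le8\epsilon^2\sigma^2E[V].
\]
The same bounds hold for columns. Now $V=\sum_ir_i^2+\sum_tc_t^2-S$ and $\Var(S/\sigma^2)\to0$. Since $\epsilon$ is arbitrary, $V/\sigma^2\to1$ in $L^1$.

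Let $h$ be bounded with $|h'|,|h''|\le1$. Because $W-d_v/\sigma$ is independent of $H_v$,
\[
E[Wh(W)]=\frac1\sigma\sum_vE\big[(H_v-\theta)\{h(W)-h(W-d_v/\sigma)\}\big].
\]
The terms with $\theta$ contribute at most $\kappa(E[S])^2/\sigma^2\to0$ in absolute value. The terms with $H_v$ contribute $E[h'(W)V]/\sigma^2$, up to an error of at most
\[
\frac2{\sigma^2}E\sum_vH_vd_v\min(1,d_v/\sigma)\le8\mathcal L .
\]
Here we used $d_{it}\le2\max(r_i,c_t)$. So $E[h'(W)-Wh(W)]\to0$ for all such $h$, and Stein's characterization of the normal law gives the limit.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $P$ denote the given process.

(i) By symmetry, suppose that $N=n$. Independently for each row, with probability $\pi=(\tau-\theta)/(1-\theta)$, replace all its entries by $y$. The resulting process $Q$ is two-way clustered, and $Q(Y_{11}\le y)=\tau$. No row is replaced with probability $(1-\pi)^n$. Hence $a\ge E_Q\varphi\ge(1-\pi)^nE_P\varphi$, which is the claim.

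(ii) Put
\[
\xi_i=\frac T\sigma\big(E[H_{i1}\mid\alpha_i]-\theta\big),\qquad\xi_t'=\frac N\sigma\big(E[H_{1t}\mid\gamma_t]-\theta\big).
\]
These variables are independent, centered, and bounded by $M/\sigma\to0$. In the orthogonal decomposition of $S$ into row, column and residual terms, the residual has variance at most $NT\le M^2$. So $\omega=NE[\xi_1^2]+TE[\xi_1'^2]$ is at most $1$ and tends to $1$.

For bounded $s$, let $Q_s$ reweight the law of each $\alpha_i$ by $1-s\xi_i$ and that of each $\gamma_t$ by $1-s\xi_t'$. For large $n$, this is a two-way clustered process, and
\[
NT\{Q_s(Y_{11}\le y)-\tau\}=\Delta-s\omega\sigma+s^2NT\,E[H_{11}\xi_1\xi_1'] .
\]
The last term is at most $s^2\sqrt{NT}=o(\sigma)$ in absolute value. By the intermediate value theorem, we can choose $s\to\ell$ such that $Q_s(Y_{11}\le y)=\tau$. Then $E_{Q_s}\varphi\le a$.

Under $P$, a Taylor expansion and the Lindeberg central limit theorem give
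\[
\log\frac{dQ_s}{dP}=\sum_i\log(1-s\xi_i)+\sum_t\log(1-s\xi_t')\xrightarrow{d}N(-\ell^2/2,\ell^2),
\]
where the likelihood ratio is that of the latent variables. The Neyman--Pearson lemma now yields $\limsup E_P\varphi\le\bPhi(z_a-|\ell|)$.
\end{proof}

\section{Proof of Corollary \ref{cor:qr}}
\begin{proof}
Let $\omega_j=E[w_j(X_{11})]$. If $\omega_j=0$, neither test can reject, so suppose that $\omega_j>0$. The mean $\bar w_j$ is an average, over all sets of $n$ cells in distinct rows and columns, of means of $n$ independent variables in $[0,1]$. By Hoeffding (1963, Section 5), $P(|\bar w_j-\omega_j|>s)\le2e^{-2ns^2}=2a'$.

At $b=\beta(\tau)$, the entries of $H_j^<$ have mean at most $\tau\omega_j$, and those of $H_j^\le$ have mean at least $\tau\omega_j$. The statistic $p^+$ is nondecreasing in $m$, and $p^-$ is nonincreasing. So on the event $|\bar w_j-\omega_j|\le s$, a rejection implies a rejection with $\omega_j$ in place of $\bar w_j\pm s$. Theorem \ref{thm:main}, applied with $\tau\omega_j$, and a union bound complete the proof.
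\end{proof}

\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}
\begin{proof}
Call a sequence $\mathbf v=(v_1,\dots,v_k)$, $k\ge0$, \emph{admissible} if $v_i\not\sim v_j$ for $i\ne j$. Give it the weight $w(\mathbf v)=\prod_j(E[H_{v_j}]/m)$. Let $H^{\mathbf v}$ be $H$ with every entry related to some $v_j$ set to zero. Let $Z_k$ be the total weight of the admissible sequences of length $k$, so that $Z_0=1$, and put $Z=\sum_kZ_k$. Appending one index to a sequence shows that
\begin{equation}\label{eq:Z}
(1-k\kappa)\frac\mu mZ_k\le Z_{k+1}\le\frac\mu mZ_k .
\end{equation}

Let $g$ be $g^+$ or $g^-$. If $(\mathbf v,u)$ is admissible, then $H_u$ is independent of $H^{(\mathbf v,u)}$, and $w(\mathbf v)E[H_u]=mw(\mathbf v,u)$. If it is not admissible, then $H^{\mathbf v}_u=0$. The following sum therefore telescopes:
\begin{equation}\label{eq:tel}
\sum_{\mathbf v}w(\mathbf v)E[\mathcal Ag(H^{\mathbf v})]=-mE[g(H)] .
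\end{equation}

(i) Let $m=(1+\eta)\mu$ and $a=\bPhi(z)$. Draw a sequence $\mathbf U$ with probabilities $w/Z$, independently of $H$. By \eqref{eq:tel} and Lemma \ref{lem:cert}(i),
\begin{equation}\label{eq:rand}
P\{p^+(H^{\mathbf U};m)\le a\}\le a .
\end{equation}
Removing an entry from an admissible sequence leaves it admissible. Also, \eqref{eq:Z} gives $\sum_{k\ge j}Z_k\le(\mu/m)^jZ$. Hence any fixed index is related to some entry of $\mathbf U$ with probability at most
\[
\frac{\kappa\mu}{mZ}\sum_{k\ge1}kZ_{k-1}\le\frac{\kappa\mu}m\sum_{j\ge0}\left(\frac\mu m\right)^j=\frac\kappa\eta .
\]
By Markov's inequality, conditionally on $H$, we have $S(H^{\mathbf U})\ge(1-\eta)S$ with probability at least $1-\kappa/\eta^2$. Setting entries to zero cannot increase $V$ or $D$. So on the event in the theorem, Proposition \ref{prop:closed}(i) gives $p^+(H^{\mathbf U};m)\le a$ with at least this conditional probability. Comparing with \eqref{eq:rand} proves (i).

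(ii) Let $m=(1-\eta)\mu$. By Lemma \ref{lem:mono}, every array with entries in $[0,1]$ has $\Lambda\le B$, and $p^-(H^{\mathbf v};m)\le p^-(H;m)$. Lemma \ref{lem:cert}(ii) and \eqref{eq:tel} give
\[
Z\,P\{p^-(H;m)\le a\}\le aZ+mE[g^-(H)] .
\]
By Lemma \ref{lem:mono}(ii), applied to the array $E[H]$,
\[
E[g^-(H)]\le a\int_{-1/B}^0R_{E[H]}(u)e^{-mu}du\le a\int_{-\infty}^0e^{(\mu-m)u}du=\frac a{\eta\mu}.
\]
Therefore
\begin{equation}\label{eq:last}
P\{p^-(H;m)\le a\}\le a\left(1+\frac{1-\eta}{\eta Z}\right).
\end{equation}

It remains to bound $Z$ from below. The upper bound in \eqref{eq:Z} gives $Z_{k+1}-Z_k\le\eta Z_k/(1-\eta)$, so $Z_L-1\le\eta Z/(1-\eta)$. For $k<L$, the lower bound gives
\[
\log\frac{Z_{k+1}}{Z_k}\ge\log\frac{1-k\kappa}{1-\eta}\ge\eta-k\kappa .
\]
By \eqref{eq:L}, $Z_L\ge e^{\eta^2/(2\kappa)}$. Hence $(1-\eta)/(\eta Z)\le1/(e^{\eta^2/(2\kappa)}-1)$. Substituting this into \eqref{eq:last} proves (ii).
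\end{proof}

\end{document}
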